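\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,url}
\newcommand{\bool}{\mathsf{bool}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\The}{\mathsf{the}}
\newcommand{\sub}{\mathrel{\prec:}}
\newcommand{\ass}{\triangleright}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\R}[3]{\dfrac{#2}{#3}\,{\scriptstyle\mathrm{#1}}}

\begin{document}
\title{Subtype-Bounded Polymorphism in DHOL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dependently typed higher-order logic (DHOL) has been extended with refinement and quotient types whose inclusions and projections are no-ops. Its designers left subtype-bounded polymorphism as a key challenge.

We show that a subtype bound in such a logic means an arbitrary function and nothing more. Our calculus assumes unique choice, but not choice, and omits one inconsistent axiom of the earlier system. We allow upper, lower, dependent and recursive bounds, subject to a syntactic condition called tameness. Roughly, two chains of bounds with the same endpoints may differ only in steps between type symbols. For tame theories we give a sound and complete translation to HOL with descriptions, and its result is independent of the typing derivation up to provable equality.

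It follows that any functions of tame shape can be declared to be no-ops. This is conservative if and only if finitely many evident diagrams provably commute. Tameness cannot be dropped: a single additional bound can have consequences that no finite set of proof obligations captures.
\end{abstract}

\section{Introduction and Related Work}

\paragraph*{Motivation}
DHOL \cite{RRB} adds dependent types to classical higher-order logic (HOL) and obtains its automation from a translation to HOL. Rothgang and Rabe \cite{RR} add refinement types $A|_p$ and quotient types $A/r$ with $A|_p\sub A\sub A/r$. Here $A\sub B$ means that the very terms of type $A$ also have type $B$. They single out bounded type variables $X\sub A$ as the key challenge in combining this design with polymorphism. Polymorphic DHOL \cite{RRK} has since been developed, without bounds.

The difficulty is to say what the hypothesis $X\sub A$ means. Because quotients are supertypes, it does not say that $X$ embeds into $A$. The translation of \cite{RR} gives no answer either. It erases related types to the same HOL type. So it would prove that every $X\sub\bool$ has at most two elements, and it cannot express $X\sub X\to\bool$ at all.

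Behind this lies a more general question. Inclusions and projections are only two of the maps that mathematicians leave silent. An integer is used as a rational, a homomorphism as a function, and a set as a predicate. Which functions can be made no-ops without making new statements provable?

\paragraph*{Contribution}
We extend DHOL with subtyping axioms, of which bounds are the main case. We isolate a decidable class of \emph{tame} theories (Def.~\ref{def:tame}). It is closed under adding a type variable with one upper or lower bound. The variable may depend on terms, and the bound may be a function type that mentions the variable. The class also admits multiple inheritance among type symbols. We prove three results.

\textbf{Translation.} For tame theories, a formula is derivable if and only if its translation is provable in HOL with descriptions (Thms.~\ref{thm:complete} and~\ref{thm:sound}). Refinements become subsets, quotients become sets of classes, and bounds become uninterpreted functions. No form of choice beyond unique choice is used in either logic.

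\textbf{Conservativity.} Given functions can be turned into no-ops, provided that the resulting theory is tame. The only proof obligations are the commutativity of the diagrams between type symbols (Thm.~\ref{thm:noop}). A single bound incurs no obligation.

\textbf{A limit.} There is a theory, one axiom away from being tame, for which no finite set of obligations is both necessary and sufficient (Thm.~\ref{thm:limit}).

Our polymorphism is prenex and is expressed by parameterized theories and their instances. We do not treat uninterpreted polymorphic constants as in \cite{RRK}.

\paragraph*{Related Work}
Interpreting a bound as a function argument is due to Breazu-Tannen, Coquand, Gunter and Scedrov \cite{BCGS}. They and Curien and Ghelli \cite{CG} prove coherence for polymorphic $\lambda$-calculi. Recursive bounds come from \cite{Fb}, and the reading of bounds as inclusions of partial equivalence relations from \cite{BL}. In dependent type theory, coherent coercions are conservative \cite{LSX}, and structural subtyping can be elaborated into coercions \cite{LLM}. Sozeau \cite{Soz} elaborates refinement subtyping. Our graph condition resembles Sa\"ibi's treatment of inheritance \cite{Sai}.

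None of these calculi has the quotient elimination of \cite{RR}. That rule substitutes a class for a representative, so a well-typed term may have ill-typed subterms. Moreover, subtyping is defined from typing, and both depend on provability. Coherence is fragile in this setting, as Prop.~\ref{prop:incons} shows. Howe \cite{Howe} gives a set-theoretic semantics for Nuprl, whose quotients are supertypes, in order to import classical HOL theorems. Our concern is conservativity, so we must handle all Henkin models, including those without choice.

Our coherence proof follows Reynolds \cite{Rey} in relating a semantics of derivations to a semantics of raw terms. The relation is a family of partial surjections in the manner of Friedman \cite{Fri}. The additional idea is to place the raw semantics \emph{outside} the Henkin model. Representatives can then be chosen freely, and we show that no typing derivation can observe the choice.

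\paragraph*{Overview}
Sect.~\ref{sec:prelim} fixes the calculus, and Sect.~\ref{sec:bounds} adds bounds. Sects.~\ref{sec:trans} and~\ref{sec:meta} give the translation and its meta-theory. Sect.~\ref{sec:noop} treats conservativity, and Sect.~\ref{sec:set} applies it to set theory. The longer proofs are in the appendices.

\section{Preliminaries: DHOL with Refinements and Quotients}\label{sec:prelim}

The \textbf{grammar} is as follows, where $\Delta$ ranges over lists $x_1{:}A_1,\dots,x_n{:}A_n$.
\[\begin{array}{l@{\ ::=\ }l@{\quad}l}
T&\circ\mid T,\,a{:}\Pi\Delta.\tp\mid T,\,c{:}A\mid T,\,{\ass}F&\text{theories}\\
\Gamma&.\mid\Gamma,\,x{:}A\mid\Gamma,\,{\ass}F&\text{contexts}\\
A,B&\bool\mid a\,\vec s\mid\Pi x{:}A.B\mid A|_p\mid A/r&\text{types}\\
s,t,F,G&c\mid x\mid\lambda x{:}A.t\mid s\,t\mid s=_At\mid F\Rightarrow G\mid\forall x{:}A.F&\text{terms}
\end{array}\]
We put $\false:=\forall x{:}\bool.x$, $\neg F:=F\Rightarrow\false$, $\true:=\neg\false$, $F\wedge G:=\neg(F\Rightarrow\neg G)$, $F\vee G:=\neg F\Rightarrow G$ and $\exists x{:}A.F:=\neg\forall x{:}A.\neg F$. Substitution is written $E[\vec s]$. We write $\vec s:\Delta$ for the judgments $s_i:A_i[\vec s]$, and $\vec s=\vec s'$ for the equations $s_i=_{A_i[\vec s]}s'_i$.

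The \textbf{judgments} are $\Gamma\vdash_TA\ \tp$, $\Gamma\vdash_Tt:A$ and $\Gamma\vdash_TF$. As in \cite{RR}, $\Gamma\vdash_TA\sub B$ abbreviates $\Gamma,x{:}A\vdash_Tx:B$. A theory or context is well-formed if each declaration is well-formed over its predecessors.

The \textbf{rules} are in Fig.~\ref{fig:rules}. Each rule has tacit premises: its contexts are well-formed, the types in its typing judgments are well-formed, and the formulas in its validity judgments have type $\bool$.

\begin{figure}[t]\small
Types:
\begin{gather*}
\dfrac{}{\bool\ \tp}\quad
\dfrac{a{:}\Pi\Delta.\tp\text{ in }T\quad\vec s:\Delta}{a\,\vec s\ \tp}\quad
\dfrac{A\ \tp\quad x{:}A\vdash B\ \tp}{\Pi x{:}A.B\ \tp}\\
\dfrac{A\ \tp\quad p:A\to\bool}{A|_p\ \tp}\quad
\dfrac{A\ \tp\quad r:A\to A\to\bool\quad\mathrm{EqRel}(r)}{A/r\ \tp}
\end{gather*}
Typing: declared variables and constants have their declared types, and
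\begin{gather*}
\R{lam}{x{:}A\vdash t:B}{\lambda x{:}A.t:\Pi x{:}A.B}\quad
\R{app}{f:\Pi x{:}A.B\quad t:A}{f\,t:B[t]}\quad
\R{ext}{x{:}A\vdash f\,x:B}{f:\Pi x{:}A.B}\\
\R{eq}{s,t:A}{s=_At:\bool}\quad
\R{imp}{F:\bool\quad{\ass}F\vdash G:\bool}{F\Rightarrow G:\bool}\quad
\R{all}{x{:}A\vdash F:\bool}{\forall x{:}A.F:\bool}\\
\R{conv}{\Delta\vdash B\ \tp\quad\vec s,\vec s':\Delta\quad\vec s=\vec s'\quad t:B[\vec s]}{t:B[\vec s']}\\
\R{refI}{t:A\quad p\,t}{t:A|_p}\quad
\R{refE}{t:A|_p}{t:A}\quad
\R{quotI}{t:A}{t:A/r}\\
\R{quotE}{\begin{array}{c}s:A/r\qquad B\ \tp\qquad x{:}A,{\ass}\,x=_{A/r}s\vdash t:B\\
x{:}A,x'{:}A,{\ass}\,x=_{A/r}s,{\ass}\,x'=_{A/r}s\vdash t=_Bt[x']\end{array}}{t[s]:B}
\end{gather*}
Validity: axioms and assumptions are valid, and
\begin{gather*}
\dfrac{{\ass}F\vdash G}{F\Rightarrow G}\quad
\dfrac{F\Rightarrow G\quad F}{G}\quad
\dfrac{\neg\neg F}{F}\quad
\dfrac{x{:}A\vdash F}{\forall x{:}A.F}\quad
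\dfrac{x{:}A\vdash F:\bool\quad\forall x{:}A.F\quad t:A}{F[t]}\\
\R{refl}{t:A}{t=_At}\quad
\R{subst}{\Delta\vdash F:\bool\quad\vec s,\vec s':\Delta\quad\vec s=\vec s'\quad F[\vec s]}{F[\vec s']}\\
\R{beta}{x{:}A\vdash s:B\quad t:A}{(\lambda x{:}A.s)\,t=_{B[t]}s[t]}\quad
\R{funext}{f,g:\Pi x{:}A.B\quad x{:}A\vdash f\,x=_Bg\,x}{f=_{\Pi x:A.B}g}\\
\R{propext}{{\ass}F\vdash G\quad{\ass}G\vdash F}{F=_\bool G}\quad
\R{refP}{t:A|_p}{p\,t}\quad
\R{refEq}{s,t:A|_p\quad s=_At}{s=_{A|_p}t}\\
\R{quotEq}{A/r\ \tp\quad s,t:A}{(s=_{A/r}t)=_\bool r\,s\,t}\\
\R{uc}{x{:}A,z{:}B\vdash F:\bool\qquad\forall x{:}A.\exists y{:}B.\forall z{:}B.\,F=_\bool(z=_By)}
{\exists f{:}(\Pi x{:}A.B).\forall x{:}A.\forall z{:}B.\,F=_\bool(z=_Bf\,x)}
\end{gather*}
\caption{Rules. The common prefix $\Gamma\vdash_T$ is omitted. The variable $x$ is not free in $f$ or $g$. $\mathrm{EqRel}(r)$ states that $r$ is an equivalence relation on $A$.}\label{fig:rules}
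\end{figure}

The presentation differs from \cite{RR} in a few ways. The quantifier $\forall$ is primitive. The rules (conv) and (subst) replace type equality and the congruence rules. The result type of (quotE) does not mention the representative. The rule (ext) makes explicit the $\eta$-step used there to derive the laws for function types.

There are also two changes of substance. We add unique choice (uc). And we omit the axiom for quotiented codomains,
\[\Pi x{:}A.(B/r)\ \sub\ (\Pi x{:}A.B)/(\lambda f,g.\,\forall x{:}A.\,r\,(f\,x)\,(g\,x)),\tag{$**$}\]
for the reason given in Prop.~\ref{prop:incons}.

\begin{lemma}[Structural Rules]\label{lem:struct}
Weakening, substitution of well-typed terms for variables, and discharge of derivable assumptions are admissible. In particular, if $A\sub B$ and $s,t:A$, then $s,t:B$, and $s=_At$ implies $s=_Bt$.
\end{lemma}
\begin{proof}
By induction on derivations. Every rule other than lookup is closed under these operations, and a lookup is replaced by the given derivation, weakened. For the last claim apply (subst) to $x{:}A\vdash(s=_Bx):\bool$.\qed
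\end{proof}

\begin{lemma}[Reasoning about Quotients]\label{lem:quot}
Let $s:A/r$.
\begin{enumerate}
\item If $x{:}A\vdash F$, then $F[s]$. In particular, $\exists y{:}A.\,y=_{A/r}s$.
\item Under the premises of (quotE), we have $y{:}A,{\ass}\,y=_{A/r}s\vdash t[s]=_Bt[y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, apply (quotE) to the term $F$ and the type $\bool|_{\lambda b.b}$. Its premises follow from (refI), (propext) and (refEq). Conclude by (refP) and (beta). For 2, do the same with the term $t$ and the type $B|_{\lambda z.\,z=_Bt[y]}$, using the given equality premise in place of (propext).\qed
\end{proof}

\begin{proposition}\label{prop:incons}
With $(**)$, the empty theory proves $\true=_\bool\false$.
\end{proposition}
\begin{proof}
Let $U:=\bool/(\lambda x,y.\true)$ and $i:=\lambda x{:}\bool.x$. By (quotE) we have $x{:}U\vdash i\,x:U$, so $i:U\to U$ by (ext). This step is an instance of the law (QDom) of \cite{RR}. By $(**)$, $i$ belongs to a quotient of $U\to\bool$. Every $f:U\to\bool$ satisfies $f\,\true=_\bool f\,\false$. So $i\,\true=_\bool i\,\false$ by Lem.~\ref{lem:quot}, and (beta) finishes the proof.\qed
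\end{proof}

\section{Subtyping Axioms and Bounded Polymorphism}\label{sec:bounds}

We add one production and one rule. A theory may contain a \textbf{subtyping axiom} $\Delta\ass A\sub B$. It is well-formed if $A$ and $B$ are well-formed types in context $\Delta$ over the preceding declarations.
\[\R{sub}{(\Delta\ass A\sub B)\text{ in }T\qquad\vec s:\Delta\qquad t:A[\vec s]}{t:B[\vec s]}\]
Lem.~\ref{lem:struct} and Lem.~\ref{lem:quot} remain true with the same proofs.

A \textbf{polymorphic judgment} over $T$ is a judgment over an extension $T,\Theta$. The type symbols of $\Theta$ are its type variables, and the subtyping axioms of $\Theta$ are their bounds. For instance, $\Theta$ may be $X{:}\tp,\ {\ass}\,X\sub X\to\bool$.

An \emph{instance} of $\Theta$ replaces each $a\,\vec x$ declared in $\Theta$ by a $T$-type over the parameters $\vec x$, and each constant by a $T$-term. We require that the resulting typings of constants, axioms and subtyping axioms are derivable in $T$.

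\begin{lemma}[Instantiation]
An instance of $\Theta$ maps judgments derivable over $T,\Theta$ to judgments derivable over $T$.
\end{lemma}
\begin{proof}
By induction on derivations. A use of a declaration of $\Theta$ is replaced by the derivation that the instance provides, using Lem.~\ref{lem:struct}. All other rules are schematic in types and terms.\qed
\end{proof}

It therefore suffices to study theories with subtyping axioms. The \emph{skeleton} of a type is the simple type given by
\[|\bool|=\bool,\quad|a\,\vec s|=a,\quad|\Pi x{:}A.B|=|A|\to|B|,\quad\bigl|A|_p\bigr|=|A/r|=|A|.\]
The \emph{graph} of a theory has as vertices $\bool$, the type symbols, and one vertex $\star$ that stands for all function skeletons. Each axiom $\Delta\ass A\sub B$ is an edge from $|A|$ to $|B|$. Paths are directed and may be empty.

We mark each type symbol as \emph{upward} or \emph{downward}, by default upward. A \emph{link} is an axiom $\Delta\ass a\,\vec x\sub b\,\vec x$ in which $a$ and $b$ are upward, both have the parameter list $\Delta$, and $\vec x$ are the variables of $\Delta$. The list may be empty.

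\begin{definition}[Tame Theories]\label{def:tame}
A theory is \emph{tame} if the following hold.
\begin{description}
\item[(T1)] Every subtyping axiom with non-empty $\Delta$ is either $\Delta\ass a\,\vec x\sub B$ with $a$ upward, or $\Delta\ass A\sub a\,\vec x$ with $a$ downward. Here $\Delta$ is the parameter list of $a$.
\item[(T2)] Any two paths with the same start and the same end contain the same non-link edges in the same order.
\end{description}
\end{definition}

A theory without subtyping axioms is tame. A tame theory stays tame if we add a type variable $a$, suitably marked, with one bound $a\,\vec x\sub B$ or $B\sub a\,\vec x$ where $|B|\ne a$. Indeed, this attaches a new vertex by a single edge.

\begin{example}[Numbers and Lists]\label{ex:run}
With the evident declarations and $\s{zmod}$ downward, the following axioms are tame:
\begin{gather*}
\s{nat}\sub\s{int}\sub\s{rat},\qquad\s{nat}\sub\s{nonnegrat}\sub\s{rat},\qquad n{:}\s{nat}\ass\s{int}\sub\s{zmod}\,n,\\
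n{:}\s{nat}\ass\s{llist}\,n\sub\s{list}|_{\lambda l.\,\s{length}\,l=n},\qquad\s{list}\sub\s{obj}\to\bool.
\end{gather*}
The last axiom lets a list act as its own membership predicate. Let $\s{set}$ be the quotient of $\s{list}$ by $\lambda l,m.\,l=_{\s{obj}\to\bool}m$. Then (quotE) yields $\s{set}\sub\s{obj}\to\bool$.
\end{example}

\section{Translation to HOL}\label{sec:trans}

By HOL we mean classical extensional simple type theory with operators $\The:(\tau\to\bool)\to\tau$ and the axioms $\forall x.\,\The(\lambda y.\,y=x)=x$. It is sound and complete for Henkin models in which equality is identity \cite{Hen,And}. Let $\diamond:=\The(\lambda y.\false)$. We write $\lambda x{\in}P.\,t$ for the function that equals $t$ where $P\,x$ holds and $\diamond$ elsewhere. It is definable from $\The$.

A type $A$ is translated to a HOL type $\ov A$ and a predicate $A^*:\ov A\to\bool$. A term $t:A$ is translated to $\ov t:\ov A$. The type $\ov A$ depends only on the shape of $A$. Both $A^*$ and $\ov t$ are defined by recursion on a \emph{derivation}, as in Fig.~\ref{fig:trans}. Derivations of validity are never inspected, so the output of a type-checker suffices.

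\begin{figure}[t]\small
\[\begin{array}{l|l|l}
A&\ov A&A^*\,u\\\hline
\bool&\bool&\true\\
a\,\vec s&a&a^*\,\ov{s_1}\cdots\ov{s_n}\,u\\
\Pi x{:}A.B&\ov A\to\ov B&\forall x.\,(A^*x\Rightarrow B^*(u\,x))\wedge(\neg A^*x\Rightarrow u\,x=\diamond)\\
A|_p&\ov A&A^*u\wedge\ov p\,u\\
A/r&\ov A\to\bool&\exists x.\,A^*x\wedge u=[x],\quad\text{where }[x]:=\lambda y.\,A^*y\wedge\ov r\,x\,y
\end{array}\]
\[\begin{array}{l|l@{\qquad}l|l}
\text{last rule}&\text{translation}&\text{last rule}&\text{translation}\\\hline
\text{lookup}&x\text{ resp. }c&\text{(all)}&\forall x.\,A^*x\Rightarrow\ov F\\
\text{(lam)}&\lambda x{\in}A^*.\,\ov t&\text{(conv), (refI), (refE)}&\ov t\\
\text{(app)}&\ov f\ \ov t&\text{(quotI)}&[\ov t]\\
\text{(ext)}&\lambda x{\in}A^*.\,\ov{f\,x}&\text{(quotE)}&\The(\lambda z.\exists x.\,\ov s\,x\wedge z=\ov t)\\
\text{(eq)}&\ov s=\ov t&\text{(sub)}&\iota\,\ov{s_1}\cdots\ov{s_n}\,\ov t\\
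\text{(imp)}&\ov F\Rightarrow\ov G&&
\end{array}\]
\caption{Translation of derivations. Overlined terms translate the premises.}\label{fig:trans}
\end{figure}

In contexts and theories, $x{:}A$ becomes $x{:}\ov A$ with the assumption $A^*x$, and likewise for constants. An assumption or axiom $F$ becomes $\ov F$. Let $\Delta^*$ be the conjunction of the $A_i^*x_i$. The remaining declarations are translated as follows.
\begin{itemize}
\item A type symbol $a{:}\Pi\Delta.\tp$ yields a base type $a$, a predicate $a^*$, and the axiom $\forall\vec x,u.\ a^*\vec x\,u\Rightarrow\Delta^*$.
\item A subtyping axiom $\Delta\ass A\sub B$ yields a fresh constant $\iota$ and the axiom $\forall\vec x,u.\ \Delta^*\wedge A^*u\Rightarrow B^*(\iota\,\vec x\,u)$.
\item Any two paths of links from $a$ to $b$ yield a \emph{link equation}. It states that the two composites of the maps $\iota\,\vec x$ agree on $a^*\vec x$.
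\end{itemize}
Only paths no longer than the number of type symbols are needed, since cycles can then be removed from longer ones. So $\ov T$ is finite.

We fix one derivation for each declaration of $T$. We reuse it when a list $\Delta$ recurs, and we type the arguments in $a\,\vec x$ by lookup.

\begin{example}
The polymorphic conjecture $\forall x{:}X.\,x\,x$ with bound $X\sub X\to\bool$ becomes $\forall x.\,X^*x\Rightarrow\iota\,x\,x$. The only assumption is that $\iota$ maps $X^*$ into $(X\to\bool)^*$. In Ex.~\ref{ex:run}, the only non-trivial link equation compares the two ways from $\s{nat}$ to $\s{rat}$.
\end{example}

\section{Soundness and Completeness}\label{sec:meta}

We use both words as in \cite{RR}, from the viewpoint of a HOL prover run on DHOL problems.

\begin{theorem}[Completeness and Coherence]\label{thm:complete}
Let $T$ be well-formed and tame. Then the following hold.
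\begin{center}
\begin{tabular}{|l|l|}\hline
if in DHOL&then HOL proves from $\ov T$ and $\ov\Gamma$\\\hline
$\Gamma\vdash_TA\ \tp$&that any two derivations yield equal predicates $A^*$\\
$\Gamma\vdash_Tt:A$&$A^*\,\ov t$, and that any two derivations yield equal terms $\ov t$\\
$\Gamma\vdash_TF$&$\ov F$, for any derivation of $F:\bool$\\\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complete}. Over a Henkin model $M$ of $\ov T$ we build a structure of raw objects. In it, a term is evaluated without reference to a derivation, and an element of a quotient is a representative. We show that the raw value of $t$ represents the value of $\ov t$ in $M$, for every derivation.\qed
\end{proof}

The converse does not need tameness, and types may be empty.

\begin{theorem}[Soundness]\label{thm:sound}
Let $T$ be well-formed and $\Gamma\vdash_TF:\bool$. If HOL proves $\ov F$ from $\ov T$ and $\ov\Gamma$, then $\Gamma\vdash_TF$.
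\end{theorem}
\begin{proof}
See Appendix~\ref{app:sound}. We interpret $\ov T$ inside $T$. There, each type $A$ is provably in bijection with $A^*$, and $F$ is provably equal to $\ov F$.\qed
\end{proof}

Thus a polymorphic conjecture over a tame theory $T,\Theta$ is equivalent to a single HOL problem. In that problem each bounded variable is a type variable with a predicate and a function.

\begin{example}[Quotient Subtyping Does Not Imply Choice]
Let $T$ declare only $a{:}\tp$. Let $B:=\bool\to a$, and let $r$ relate functions with the same range. The formula $\exists g{:}B/r\to B.\,\forall x{:}B/r.\,g\,x=_{B/r}x$ translates to the existence of a function that picks a member of each class. Such a function orders every two-element subset of $a^*$. None exists in the basic Fraenkel model, which satisfies the description axioms \cite{And}. By Thm.~\ref{thm:complete}, the formula is not derivable.
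\end{example}

\section{Turning Functions into No-Ops}\label{sec:noop}

Let $f_i:\Pi\Delta_i.\,A_i\to B_i$, for $i=1,\dots,k$, be closed terms of a theory $T$. Let $T[\vec f]$ extend $T$ by the axioms
\[\Delta_i\ass A_i\sub B_i\qquad\text{and}\qquad{\ass}\,\forall\Delta_i.\,\forall w{:}A_i.\ f_i\,\vec x\,w=_{B_i}w.\]
A path of links of $T[\vec f]$ from $a$ to $b$ determines a $T$-term of type $b\,\vec x$ in the variables $\vec x$ and $w:a\,\vec x$. We apply $f_i\,\vec x$ at each new link and do nothing at an old one. The \emph{obligations} are the universally closed equations between these terms, for paths with the same endpoints. As before, finitely many suffice.

\begin{theorem}[Conservativity]\label{thm:noop}
Let $T[\vec f]$ be tame. Then $T[\vec f]$ and $T$ prove the same $T$-formulas if and only if $T$ proves the obligations.
\end{theorem}
\begin{proof}
$T[\vec f]$ proves the obligations, because both sides equal $w$. This gives one direction.

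For the other, let $T[\vec f]$ prove the $T$-formula $F$. Translate $F$, the $f_i$ and their types using derivations over $T$. By Thm.~\ref{thm:complete}, $\ov F$ follows from $\ov{T[\vec f]}$. In that proof replace each new constant $\iota_i$ by $\ov{f_i}$. We check that the additional axioms become theorems of $\ov T$, using Thm.~\ref{thm:complete} for the tame theory $T$.

The typing axiom of $\iota_i$ follows from $(\Pi\Delta_i.A_i\to B_i)^*\,\ov{f_i}$. The axiom about $f_i$, with its evident derivation, translates to a guarded equation $\ov{f_i}\,\vec x\,w=\iota_i\,\vec x\,w$, which has become trivial. The link equations have become the translations of the obligations. So $\ov F$ follows from $\ov T$, and $\vdash_TF$ by Thm.~\ref{thm:sound}.\qed
\end{proof}

For example, a type symbol with three elements can be made a subtype of $\bool$ along a constant function. Hence erasing a bounded variable to the HOL type of its bound would be unsound.

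The next theorem shows that some condition like tameness is needed. Let $T_0$ declare the types $Z,A,B,C,S$, the constants $z{:}Z$ and $s{:}S$, and six constants
\begin{gather*}
f_1{:}Z\to A,\quad f_2{:}Z\to B,\quad f_3{:}A\to C,\quad f_4{:}B\to C,\\
f_5{:}S\to(A\to A),\quad f_6{:}S\to(B\to B).
\end{gather*}
Making the first five no-ops yields a tame theory, and the only obligation is that the diamond commutes. The sixth adds a second edge from $S$ to $\star$.

\begin{theorem}[No Finite Obligations in General]\label{thm:limit}
There is no closed $T_0$-formula $\Psi$ such that $T_0[\vec f]$ and $T_0,{\ass}\Psi$ prove the same $T_0$-formulas.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}. For each numeral $n$, the term $s^n z$ has type $C$ both through $A$ and through $B$. This yields one equation for each $n$. But typing is not a proposition, so these equations cannot be collected by induction.\qed
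\end{proof}

\section{Application to Typed Set Theory}\label{sec:set}

Typed set theory is formalized in \cite{RR} by $\s{set}{:}\tp$, a membership relation, and the types $\s{elem}\,s:=\s{set}|_{\lambda x.\,x\in s}$. There, DHOL functions stand in for set-theoretic ones, but the two remain different objects.

Let $T$ be such a theory, without subtyping axioms. Let $\s{ap}:\s{set}\to\s{set}\to\s{set}$ be set-theoretic application, and let $t^s$ be the set of functions from $s$ to $t$. The extension
\[{\ass}\,\s{set}\sub\s{set}\to\s{set},\qquad{\ass}\,\forall f{:}\s{set}.\ \s{ap}\,f=_{\s{set}\to\s{set}}f\]
is tame and has no links. By Thm.~\ref{thm:noop} it is conservative, whether or not $T$ has the axiom of choice. In it, (refI) and (ext) yield
\[\s{elem}\,(t^s)\ \sub\ \s{elem}\,s\to\s{elem}\,t.\]
So a set of pairs can be applied, composed, and passed to higher-order operations as it stands. If it respects an equivalence relation $r$, then (quotE) and (ext) also give it the type $(\s{elem}\,s)/r\to\s{elem}\,t$. Even $\lambda x{:}\s{set}.\,x\,x$ becomes well-typed, yet no new statement of $T$ becomes provable.

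\section{Conclusion and Future Work}

In DHOL with unique choice, tame subtyping axioms say exactly that certain functions exist and that the diagrams of links commute. This gives bounded polymorphism a sound and complete translation to HOL. It also extends the no-op treatment of inclusions and projections to arbitrary functions.

Thm.~\ref{thm:limit} rules out an exact finite set of obligations for unrestricted subtyping axioms. It does not say that the tame theories are the largest class that has one. Other open tasks are to treat uninterpreted polymorphic constants, to remove unique choice, and to measure how HOL provers perform on the translated problems.

\appendix
\section{Completeness Proof}\label{app:complete}

The meta-theory is ZFC. We construct raw objects and their coercions, relate them to a Henkin model, evaluate raw terms, and finally induct on derivations.

\subsection{Coercion systems}

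A \emph{coercion system} consists of the following data.
\begin{itemize}
\item Non-empty sets $D_\sigma$ for all skeletons $\sigma$. Here $D_\bool=\{0,1\}$, and $D_{\sigma\to\tau}$ is the set of \emph{all} functions from $D_\sigma$ to $D_\tau$.
\item A set of edges, each with a source skeleton $\sigma$, a target skeleton $\tau$, and a map $D_\sigma\to D_\tau$. Some edges between type symbols are designated as links.
\end{itemize}
We require (T2) for the resulting graph. We also require that paths of links with the same endpoints have the same composite.

A \emph{route} from $\sigma$ to $\tau$ is a path that starts at the skeleton $\sigma$, ends at the skeleton $\tau$, and has no interior vertex $\star$. The empty path is a route from $\sigma$ to $\sigma$. Write $c_p$ for the composite map of a route $p$. Edges at $\star$ are not links, so (T2) has three consequences.
\begin{enumerate}
\item[(a)] Every path from $\star$ to $\star$ is empty.
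\item[(b)] All routes from a given $\sigma$ to function skeletons end in the same one. Dually, all routes from function skeletons to a given $\tau$ start in the same one.
\item[(c)] All routes from $\sigma$ to $\tau$ have the same composite. Indeed, they differ only in segments of links with the same endpoints.
\end{enumerate}
We define $\sigma\le\tau$ inductively, together with a map for each derivation.
\begin{enumerate}
\item[(C1)] Suppose neither $\sigma$ nor $\tau$ is a function skeleton and $p$ is a route from $\sigma$ to $\tau$. Then $\sigma\le\tau$ with map $c_p$.
\item[(C2)] Suppose $p$ is a route from $\sigma$ to $\sigma_1\to\sigma_2$ and $q$ is a route from $\tau_1\to\tau_2$ to $\tau$. Suppose $\tau_1\le\sigma_1$ with map $g$ and $\sigma_2\le\tau_2$ with map $h$. Then $\sigma\le\tau$ with map $d\mapsto c_q(h\circ c_p(d)\circ g)$.
\end{enumerate}

\begin{lemma}\label{lem:coe}
All derivations of $\sigma\le\tau$ have the same map. The relation $\le$ is reflexive, with identity maps, and transitive, with composite maps. An edge from $\sigma$ to $\tau$ yields $\sigma\le\tau$ with the map of that edge.
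\end{lemma}
\begin{proof}
Rules (C1) and (C2) never have the same conclusion. Otherwise the path $pq$ of (C2) would contain an edge at $\star$ while the route of (C1) would not, contrary to (T2). Two instances of (C1) agree by (c). Two instances of (C2) agree by (b), (c) and induction.

Reflexivity follows by induction on $\sigma$, using empty routes. The claim about edges follows from it, since by (a) no edge joins two function skeletons.

For transitivity, induct on the total size of the two derivations. If one ends in (C1), concatenate routes. If both end in (C2), then the second route of the first derivation and the first route of the second form a path from $\star$ to $\star$. By (a) both routes are empty, so the two adjacent function skeletons coincide. Apply the induction hypothesis to their domains and codomains.\qed
\end{proof}

The \emph{raw objects} are the elements of the disjoint union of the $D_\sigma$, together with an error object $\bot$. For $d\in D_\sigma$ with $\sigma\le\tau$, let $d\up\tau\in D_\tau$ be its image. Otherwise $d\up\tau$ is undefined. We call $d$ \emph{true} if $d\up\bool=1$.

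Application is defined as follows. Suppose there is a route $p$ from the skeleton of $d$ to some $\sigma_1\to\sigma_2$, and $e\up\sigma_1$ is defined. Then $d\cdot e:=c_p(d)(e\up\sigma_1)$. Otherwise $d\cdot e:=\bot$.

\begin{lemma}\label{lem:app}
If $d\up(\sigma\to\tau)$ and $e\up\sigma$ are defined, then
\[(d\cdot e)\up\tau=(d\up(\sigma\to\tau))(e\up\sigma).\]
Conversely, if $(d\cdot e)\up\tau$ is defined for some $e\in D_\sigma$, then $d\up(\sigma\to\tau)$ is defined.
\end{lemma}
\begin{proof}
By (a), a derivation with right side $\sigma\to\tau$ ends in (C2) with empty $q$. So $d\up(\sigma\to\tau)$ is defined exactly when a route $p$ as above exists with $\sigma\le\sigma_1$ and $\sigma_2\le\tau$. This gives the converse. The equation follows from $(e\up\sigma)\up\sigma_1=e\up\sigma_1$.\qed
\end{proof}

\subsection{Realizations}

Let $M$ be a Henkin model of $\ov T$. We identify predicates in $M$ with their extensions, and we write $u^\gamma$ for the value of a HOL term $u$ under an assignment $\gamma$.

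Suppose we are given a coercion system and partial surjections $V_{a,\vec v}$ from $D_a$ onto $a^*\vec v$, for all type symbols $a$ and tuples $\vec v$. For each derivation of $A\ \tp$ and each $\gamma$, we define a partial map $V_{A,\gamma}:D_{|A|}\rightharpoonup M_{\ov A}$.
\begin{itemize}
\item $V_{\bool,\gamma}$ is the identity, and $V_{a\,\vec s,\gamma}:=V_{a,\vec v}$ where $v_i=\ov{s_i}^\gamma$.
\item $V_{\Pi x:A.B,\gamma}(d)=f$ if $f$ satisfies $(\Pi x{:}A.B)^*$ under $\gamma$, and $V_{A,\gamma}(e)=v$ always implies $V_{B,\gamma[x\mapsto v]}(d(e))=f(v)$.
\item $V_{A|_p,\gamma}(d)=v$ if $V_{A,\gamma}(d)=v$ and $\ov p^\gamma(v)=1$.
\item $V_{A/r,\gamma}(d)=[v]$ if $V_{A,\gamma}(d)=v$.
\end{itemize}

\begin{lemma}\label{lem:onto}
$V_{A,\gamma}$ is single-valued, and its range is $(A^*)^\gamma$.
\end{lemma}
\begin{proof}
By induction. Only function types need an argument. There $d$ determines $f$ on the range of $V_{A,\gamma}$, and $f$ equals $\diamond$ elsewhere. Conversely, given $f$, let $d(e)$ be a chosen preimage of $f(V_{A,\gamma}(e))$ for each $e$ in the domain of $V_{A,\gamma}$. Define $d$ arbitrarily elsewhere. The function $d$ need not belong to $M$.\qed
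\end{proof}

These data form a \emph{realization} of $T$ over $M$ if every axiom $\Delta\ass A\sub B$ satisfies $|A|\le|B|$ and
\[V_{A,\gamma}(d)=v\quad\text{implies}\quad V_{B,\gamma}(d\up|B|)=(\iota\,\vec x)^\gamma(v)\tag{R}\]
for all $\gamma$ that satisfy $\Delta^*$.

\begin{lemma}\label{lem:real}
A tame theory $T$ has a realization over every Henkin model of $\ov T$.
\end{lemma}
\begin{proof}
For downward $a$, let $D_a$ be the set of all partial functions $d$ on tuples such that $d(\vec v)\in a^*\vec v$ whenever it is defined. For upward $a$, take only those defined on at most one tuple. The empty function shows that $D_a$ is non-empty. Put $V_{a,\vec v}(d):=d(\vec v)$. This determines all $D_\sigma$ and all $V_{A,\gamma}$.

We use the graph of $T$. It remains to choose the map of each axiom so that (R) holds. The values required below lie in $B^*$ by the axiom for $\iota$, so they have preimages by Lem.~\ref{lem:onto}.
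\begin{itemize}
\item A link sends $d$ to $\vec v\mapsto\iota\,\vec v\,(d(\vec v))$. The axiom for $a^*$ ensures that $\Delta^*$ holds on the domain of $d$.
\item Any other axiom with empty $\Delta$ sends $d$ to a $V_B$-preimage of $\iota(V_A(d))$, if $V_A(d)$ is defined.
\item Any other upper bound $\Delta\ass a\,\vec x\sub B$ sends the $d$ with domain $\{\vec v\}$ to a $V_{B,[\vec x\mapsto\vec v]}$-preimage of $\iota\,\vec v\,(d(\vec v))$.
\item Any other lower bound $\Delta\ass A\sub a\,\vec x$ sends $d$ to $\vec v\mapsto\iota\,\vec v\,(V_{A,[\vec x\mapsto\vec v]}(d))$. This partial function is defined where $\Delta^*$ holds and the argument exists.
\end{itemize}
Unspecified values are arbitrary. By (T1) these cases are exhaustive. By the link equations, paths of links with the same endpoints have the same composite. So we have a coercion system. By Lem.~\ref{lem:coe}, $d\up|B|$ is given by the chosen map, and (R) follows.\qed
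\end{proof}

\subsection{Evaluating raw terms}

Fix a realization of a well-formed theory $T$, which need not be tame. For each constant $c{:}A$ choose $\sem c\in D_{|A|}$ with $V_A(\sem c)=c^M$. An \emph{environment} $\rho$ maps variables to raw objects.

For \emph{all} terms and types, well-formed or not, we define a raw object $\sem t\rho$ and a partial map $W_{A,\rho}:D_{|A|}\rightharpoonup M_{\ov A}$. We write
\[d\Vdash_{A,\rho}v\quad\text{for}\quad W_{A,\rho}(d\up|A|)=v,\]
and say that $d$ has the \emph{value} $v$ at $A$. The recursion is on the last-declared type symbol that occurs, and then on size.
\begin{itemize}
\item $\sem x\rho=\rho(x)$, $\sem c\rho=\sem c$, and $\sem{f\,t}\rho=\sem f\rho\cdot\sem t\rho$.
\item $\sem{\lambda x{:}A.t}\rho$ is the function $e\mapsto\sem t\rho[x\mapsto e]$ on $D_{|A|}$, if all its results lie in one $D_\tau$. Otherwise it is $\bot$.
\item Equations, implications and quantifications evaluate in $D_\bool$. The equation $s=_At$ is true iff $\sem s\rho$ and $\sem t\rho$ have a common value at $A$. The implication $F\Rightarrow G$ is true iff $\sem F\rho$ is not true or $\sem G\rho$ is true. The formula $\forall x{:}A.F$ is true iff $\sem F\rho[x\mapsto e]$ is true for all $e\in\operatorname{dom}W_{A,\rho}$.
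\item $W_{\bool,\rho}$ is the identity.
\item For $a\,\vec s$, let $\rho'$ map the parameters $x_i{:}A_i$ of $a$ to $\sem{s_i}\rho$. If $\rho'(x_i)\Vdash_{A_i,\rho'}v_i$ for all $i$, then $W_{a\,\vec s,\rho}=V_{a,\vec v}$. If no such $\vec v$ exists, the map is empty.
\item $W_{\Pi x:A.B,\rho}(d)$ is the $f\in M_{\ov A\to\ov B}$, if any, such that $W_{B,\rho[x\mapsto e]}(d(e))=f(W_{A,\rho}(e))$ for all $e\in\operatorname{dom}W_{A,\rho}$, and $f$ equals $\diamond$ outside the range of $W_{A,\rho}$.
\item $W_{A|_p,\rho}$ restricts $W_{A,\rho}$ to the $d$ for which $\sem p\rho\cdot d$ is true.
\item For $d\in\operatorname{dom}W_{A,\rho}$, $W_{A/r,\rho}(d)$ is the predicate in $M$, if any, with extension
$\{W_{A,\rho}(e)\mid e\in\operatorname{dom}W_{A,\rho},\ \sem r\rho\cdot d\cdot e\text{ is true}\}$.
\end{itemize}

Three facts follow by structural induction, and we use them without mention. Only the free variables matter. The skeleton of $\sem t\rho$, or its being $\bot$, depends only on the corresponding data for $\rho$. Finally, with $\rho':=\rho[x\mapsto\sem s\rho]$, we have $\sem{t[s]}\rho=\sem t\rho'$ and $W_{A[s],\rho}=W_{A,\rho'}$.

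\begin{lemma}\label{lem:skel}
Let $\Gamma\vdash_Tt:A$, and let $\rho(x)\up|B|$ be defined for all $x{:}B$ in $\Gamma$. Then $\sem t\rho\up|A|$ is defined.
\end{lemma}
\begin{proof}
By induction on the derivation. For (lam), the results have a common skeleton $\tau\le|B|$. For (app) and (ext), use the two parts of Lem.~\ref{lem:app}; note that $D_{|A|}$ is non-empty. For (quotE), apply the induction hypothesis for $t$ to $\rho[x\mapsto\sem s\rho]$. For (sub), use transitivity. The other rules are lookups, produce a Boolean, or keep the skeleton.\qed
\end{proof}

\subsection{Induction on derivations}

We say that $\rho$ \emph{represents} $\gamma$ for $\Gamma$ if $\rho(x)\Vdash_{A,\rho}\gamma(x)$ for all $x{:}A$ in $\Gamma$, and all assumptions of $\Gamma$ are true under $\rho$.

\begin{lemma}\label{lem:main}
Let $\rho$ represent $\gamma$ for $\Gamma$. For every derivation of the respective judgment:
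\begin{enumerate}
\item If $\Gamma\vdash_TA\ \tp$, then $W_{A,\rho}=V_{A,\gamma}$.
\item If $\Gamma\vdash_Tt:A$, then $\sem t\rho\Vdash_{A,\rho}\ov t^\gamma$.
\item If $\Gamma\vdash_TF$, then $\sem F\rho$ is true.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove this for derivations over prefixes of $T$, by induction on the prefix and then on the derivation. So the claims are available for the tacit premises and for the fixed derivations of the declarations in use. By 1 and Lem.~\ref{lem:onto}, the values at a well-formed type $A$ are exactly the elements of $(A^*)^\gamma$.

We first record how application behaves. If claim 1 holds for $x{:}A\vdash B\ \tp$, then
\[d\Vdash_{\Pi x:A.B,\rho}f\ \text{ and }\ e\Vdash_{A,\rho}v\quad\text{imply}\quad d\cdot e\Vdash_{B,\rho[x\mapsto e]}f(v).\tag{A}\]
Indeed, Lem.~\ref{lem:app} gives this with $\rho[x\mapsto e\up|A|]$ in place of $\rho[x\mapsto e]$. Both environments represent $\gamma[x\mapsto v]$, so they yield the same map $W_B$.

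\emph{Types.} The case $\bool$ is trivial. For $a\,\vec s$, claim 2 says that the arguments have the values $\ov{s_i}^\gamma$. For $\Pi x{:}A.B$, the induction hypotheses make the two definitions coincide. For $A|_p$ and $A/r$, let $d$ and $e$ have the values $v$ and $w$ at $A$. By (A), $\sem p\rho\cdot d$ is true iff $\ov p^\gamma(v)=1$, and $\sem r\rho\cdot d\cdot e$ is true iff $\ov r^\gamma(v)(w)=1$. So again the definitions coincide. Moreover, claim 3 for $\mathrm{EqRel}(r)$ shows that $\ov r^\gamma$ is an equivalence relation on $(A^*)^\gamma$.

\emph{Lookup.} Variables and assumptions are covered by the hypothesis on $\rho$. Constants are covered by the choice of $\sem c$ and claim 1 for their declarations. An axiom $F$ has the value $\ov F$ by claim 2 for its declaration, and $\ov F$ holds in $M$.

\emph{(lam), (ext), (app).} In the first two cases let $d$ be the raw value of the conclusion. It coerces to $|A|\to|B|$ by Lem.~\ref{lem:skel}. If $W_{A,\rho}(e)=v$, then $d\cdot e$ is the raw value of the premise under $\rho[x\mapsto e]$, and this environment represents $\gamma[x\mapsto v]$. By Lem.~\ref{lem:app} and the induction hypothesis, $d$ has the restricted abstraction of Fig.~\ref{fig:trans} as its value. That function lies in $M$ because it is the value of a HOL term. Case (app) is (A).

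\emph{(eq), (imp), (all).} These follow from the truth conditions and the induction hypotheses. In (imp), the hypothesis for $G$ is needed only when $F$ is true. In (all), the values at $A$ exhaust $(A^*)^\gamma$.

\emph{(conv), (subst).} By claim 2, the environments $\rho_1:=\rho[\vec x\mapsto\sem{\vec s}\rho]$ and $\rho_2:=\rho[\vec x\mapsto\sem{\vec s'}\rho]$ represent extensions $\gamma_1,\gamma_2$ of $\gamma$ for $\Gamma,\Delta$. Suppose these agree before $x_i$. Then $W_{A_i,\rho_1}=W_{A_i,\rho_2}$ by claim 1, and the $i$-th equation shows that they agree at $x_i$. Thus $\gamma_1=\gamma_2$. Hence $W_{B,\rho_1}=W_{B,\rho_2}$, respectively $F$ has the same value under $\rho_1$ and $\rho_2$.

\emph{Refinements and (quotI), (quotEq).} By claim 1, an object has the value $v$ at $A|_p$ iff it has the value $v$ at $A$ and $\ov p^\gamma(v)=1$. Together with (A), this gives (refI), (refE), (refP) and (refEq). An object with value $v$ at $A$ has the value $[v]$ at $A/r$. Also $[v]=[w]$ iff $\ov r^\gamma(v)(w)=1$. This gives (quotI) and (quotEq).

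\emph{(quotE).} Let $e:=\sem s\rho$. It has the value $\ov s^\gamma$ at $A/r$. So it has some value $v$ at $A$, and $v\in[v]=\ov s^\gamma$. Let $v'\in[v]$, and choose $e'$ with value $v'$ at $A$. Both $e$ and $e'$ make the assumption $x=_{A/r}s$ true. The typing premise therefore gives
\[\sem t\rho[x\mapsto e]\Vdash_{B,\rho}\ov t^{\,\gamma[x\mapsto v]}\qquad\text{and}\qquad\sem t\rho[x\mapsto e']\Vdash_{B,\rho}\ov t^{\,\gamma[x\mapsto v']}.\]
The equality premise, under $\rho[x\mapsto e,x'\mapsto e']$, shows that these two values agree. So the description in Fig.~\ref{fig:trans} denotes $\ov t^{\,\gamma[x\mapsto v]}$. This is the value of $\sem{t[s]}\rho=\sem t\rho[x\mapsto e]$.

\emph{(sub).} The environment $[\vec x\mapsto\sem{\vec s}\rho]$ represents, for $\Delta$, the assignment $\gamma'$ with $\gamma'(x_i)=\ov{s_i}^\gamma$. By claim 1 for the declaration, $\gamma'$ satisfies $\Delta^*$, $W_{A[\vec s],\rho}=V_{A,\gamma'}$, and $W_{B[\vec s],\rho}=V_{B,\gamma'}$. Now apply (R) to $\sem t\rho\up|A|$ and use Lem.~\ref{lem:coe}.

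\emph{Remaining validity rules.} The rules for $\Rightarrow$, double negation, $\forall$-introduction, (refl) and (propext) follow from the truth conditions and claim 2. For $\forall$-elimination, $\sem t\rho$ and $\sem t\rho\up|A|$ have the same value at $A$, so $F$ has the same value on both. For (beta), both sides have the value of $\ov s$ under $\gamma[x\mapsto\ov t^\gamma]$. On the left this follows from the argument for (lam) and from (A), and on the right from the induction hypothesis. For (funext), the values of $f$ and $g$ agree on $(A^*)^\gamma$ by (A), and they equal $\diamond$ elsewhere.

For (uc), the premise says that for each $v$ in $A^*$ exactly one $w$ in $B^*$ satisfies $\ov F$. So $\lambda x{\in}A^*.\,\The(\lambda z.\,B^*z\wedge\ov F)$ denotes an element of $(\Pi x{:}A.B)^*$. It has a raw preimage by Lem.~\ref{lem:onto}, and by (A) this preimage witnesses the conclusion.\qed
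\end{proof}

\begin{proof}[of Thm.~\ref{thm:complete}]
Let $M$ be a Henkin model of $\ov T$, and let $\gamma$ satisfy $\ov\Gamma$. Take a realization by Lem.~\ref{lem:real}. Going through $\Gamma$ from left to right, Lem.~\ref{lem:onto} and Lem.~\ref{lem:main} provide an environment $\rho$ that represents $\gamma$.

By the same lemmas, $(A^*)^\gamma$ is the range of $W_{A,\rho}$, and $\ov t^\gamma$ is the value of $\sem t\rho$ at $A$. Neither description mentions a derivation. If $F$ is derivable, its value is $1$. So all the claimed formulas hold in every Henkin model, and they are provable by the completeness of HOL.\qed
\end{proof}

\section{Soundness Proof}\label{app:sound}

All reasoning in this appendix takes place inside $T$. Equals are exchanged in types and formulas by (conv) and (subst).

\subsection{Interpreting HOL}

Read the HOL base type $a$ as the closed DHOL type $\Pi\Delta.\,a\,\vec x\to\bool$, where $\Delta$ is the parameter list of $a$. Read $\bool$ and $\to$ as themselves. Every HOL type then becomes a closed, inhabited DHOL type, and we keep writing $\ov A$ for the reading of $\ov A$. At these types, the logical rules of HOL are derivable from Fig.~\ref{fig:rules}.

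At each such type, (uc) yields a description operator: map a singleton to its element, and every other predicate to a fixed inhabitant. We need only finitely many of these operators. We add them to the context together with their axioms, and remove them at the end by $\exists$-elimination.

For each well-formed type $A$ we define a formula $w\sim_Au$, for $w:A$ and $u:\ov A$:
\begin{align*}
w\sim_\bool u&:=\ w=_\bool u\\
w\sim_{a\,\vec s}u&:=\ u=\lambda\vec y.\,\lambda w'{:}a\,\vec y.\ s_1=y_1\wedge\dots\wedge s_n=y_n\wedge w=_{a\,\vec s}w'\\
w\sim_{\Pi x:A.B}u&:=\ (\forall x{:}A.\forall v.\ x\sim_Av\Rightarrow w\,x\sim_Bu\,v)\\
&\qquad\wedge\ \forall v.\ (\neg\exists x{:}A.\,x\sim_Av)\Rightarrow u\,v=\diamond\\
w\sim_{A|_p}u&:=\ w\sim_Au\\
w\sim_{A/r}u&:=\ u=\lambda v.\,\exists y{:}A.\ y=_{A/r}w\wedge y\sim_Av
\end{align*}
In the second line, each equation is well-typed by (conv), given the preceding ones. The definition does not refer to derivations, and it commutes with substitution.

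\begin{lemma}\label{lem:inj}
It is derivable that $\sim_A$ is total on $A$, single-valued and injective.
\end{lemma}
\begin{proof}
By induction on $A$. The case $\bool$ is trivial. For $a\,\vec s$, injectivity follows by applying $u$ to $\vec s$ and $w$. For $A|_p$, use (refEq).

For $A/r$, only injectivity needs proof. Suppose $w$ and $w'$ are related to the same $u$. By Lem.~\ref{lem:quot}, take $y:A$ with $y=_{A/r}w$, and take $v$ with $y\sim_Av$. Then $u\,v$ holds, so some $y'$ with $y'=_{A/r}w'$ satisfies $y'\sim_Av$. Hence $y=_Ay'$, and so $w=_{A/r}w'$.

For $\Pi x{:}A.B$, let $w$ be given. Each $v$ is related to at most one $x$. So the definition prescribes exactly one value $u\,v$ for each $v$. Existence and uniqueness of $u$ follow by description and (funext). If $w$ and $w'$ are related to $u$, then for each $x$ we may take $v$ with $x\sim_Av$ and obtain $w\,x=_Bw'\,x$. Conclude by (funext).\qed
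\end{proof}

By induction on $\Delta$, the componentwise relation $\vec x\sim\vec v$ is also injective. We interpret the constants of $\ov T$ as follows, writing $\ov c$ for the HOL copy of $c{:}A$:
\begin{align*}
a^*&:=\lambda\vec v,u.\ \exists\vec x.\ \vec x\sim\vec v\wedge\exists w{:}a\,\vec x.\ w\sim_{a\,\vec x}u\\
\ov c&:=\The(\lambda u.\ c\sim_Au)\\
\iota&:=\lambda\vec v,u.\ \The(\lambda u'.\ \exists\vec x.\ \vec x\sim\vec v\wedge\exists w{:}A.\ w\sim_Au\wedge w\sim_Bu')
\end{align*}
The last line belongs to the axiom $\Delta\ass A\sub B$, and it is well-typed by (sub). Lem.~\ref{lem:inj} shows that
\[\vec x\sim\vec v\ \text{ and }\ w\sim_Au\quad\text{imply}\quad w\sim_B\iota\,\vec v\,u.\tag{I}\]

\subsection{Induction on derivations}

Write $\ov x$ for the HOL copy of a variable $x$. Let $\Gamma^+$ extend $\Gamma$ by $\ov x:\ov A$ and ${\ass}\,x\sim_A\ov x$, for each $x{:}A$ in $\Gamma$.

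\begin{lemma}\label{lem:int}
For every derivation of the respective judgment:
\begin{enumerate}
\item If $\Gamma\vdash_TA\ \tp$, then $\Gamma^+\vdash_T\forall u.\ A^*u=_\bool\exists w{:}A.\,w\sim_Au$.
\item If $\Gamma\vdash_Tt:A$, then $\Gamma^+\vdash_Tt\sim_A\ov t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on the derivation.

\emph{Types.} The case $\bool$ is trivial. For $a\,\vec s$, we have $s_i\sim\ov{s_i}$. By injectivity, the witnesses $\vec x$ in the definition of $a^*$ must equal $\vec s$, and $\vec s$ is such a witness.

For $\Pi x{:}A.B$, the induction hypotheses show that $w\sim u$ implies $(\Pi x{:}A.B)^*u$. Conversely, assume the latter. For each $x:A$ take the $v$ with $x\sim_Av$. Then $B^*(u\,v)$ holds, so exactly one $z:B$ satisfies $z\sim_Bu\,v$. Now (uc) yields $w$.

For $A|_p$, the hypothesis $p\sim\ov p$ gives $p\,w=\ov p\,u$ whenever $w\sim_Au$. For $A/r$, the hypothesis $r\sim\ov r$ and (quotEq) show that
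\[y\sim_Av\quad\text{implies}\quad y\sim_{A/r}[v]\tag{Q}\]
for $y:A$. By Lem.~\ref{lem:quot}, every $w:A/r$ equals such a $y$. This proves claim 1.

\emph{Lookup and functions.} Lookup holds by the definitions of $\Gamma^+$ and $\ov c$. For (lam) and (ext), the induction hypothesis gives the first conjunct of $\sim_{\Pi x:A.B}$, using (beta). Claim 1 for $A$ gives the second. For (app), instantiate the first conjunct with $t$ and $\ov t$.

\emph{Formulas.} For (eq), use that $\sim_A$ is single-valued and injective. For (imp), we have $F=\ov F$, and we have $G=\ov G$ under the assumption $F$. Conclude by (propext). For (all), use totality and claim 1.

\emph{Changes of type.} For (conv), apply (subst) to the formula $w\sim_B\ov t$ over the list $\Delta,w{:}B$. For (refI) and (refE), the formula to be proved is the induction hypothesis. Cases (quotI) and (sub) are (Q) and (I).

\emph{(quotE).} Since $s\sim_{A/r}\ov s$, the formula $\ov s\,\ov x$ holds iff $x\sim_A\ov x$ for some $x:A$ with $x=_{A/r}s$. Such an $\ov x$ exists by Lem.~\ref{lem:quot} and totality. For each such pair $x,\ov x$, the induction hypothesis gives $t\sim_B\ov t$. Lem.~\ref{lem:quot} gives $t[s]=_Bt$, so $t[s]\sim_B\ov t$. As $\sim_B$ is single-valued, $\ov t$ takes exactly one value on $\ov s$. The description denotes that value.\qed
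\end{proof}

\begin{proof}[of Thm.~\ref{thm:sound}]
We check that the interpreted axioms of $\ov T$ and $\ov\Gamma$ are derivable in $\Gamma^+$. An axiom or assumption $G$ equals $\ov G$ by claim 2 of Lem.~\ref{lem:int}. The axioms for variables, constants and $a^*$ follow from claim 1.

If $\Delta^*$ and $A^*u$ hold at $\vec v$, then claim 1 provides $\vec x\sim\vec v$ and $w\sim_Au$. So (I) and claim 1 give the axiom for $\iota$. In a link equation, repeated use of (I) relates the same $w$ to both sides, so they are equal.

The HOL proof therefore yields $\Gamma^+\vdash_T\ov F$, and claim 2 gives $\Gamma^+\vdash_TF$. The added variables do not occur in $F$, and suitable values for them provably exist. So $\exists$-elimination gives $\Gamma\vdash_TF$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

For $n\in\mathbb N$, consider the $T_0$-terms $\alpha_n:=(f_5\,s)^n(f_1\,z)$ and $\beta_n:=(f_6\,s)^n(f_2\,z)$, and the formula
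\[\varphi_n:=\quad f_3\,\alpha_n=_Cf_4\,\beta_n.\]
By induction on $n$, the theory $T_0[\vec f]$ proves $\alpha_n=_As^nz$ and $\beta_n=_Bs^nz$. So both sides of $\varphi_n$ equal $s^nz$ at $C$, and $T_0[\vec f]$ proves $\varphi_n$.

Suppose $\Psi$ exists. Then $T_0[\vec f]$ proves $\Psi$, and $T_0,{\ass}\Psi$ proves every $\varphi_n$.

\emph{A non-standard model.} For $N\ge1$, let $M_N$ be the following standard model of $\ov{T_0}$. The predicates of all five type symbols are total. The types $Z$ and $S$ are singletons, $A=B=\mathbb N$, and $C=\{0,1\}$. We let $f_1z=f_2z=0$, and $f_5s$ and $f_6s$ are the successor function. The map $f_3$ is constantly $0$, and $f_4$ is the indicator of $\{N\}$.

Then $\ov{\varphi_n}$ holds in $M_N$ iff $n\ne N$. By Thm.~\ref{thm:complete} for $T_0,{\ass}\Psi$, the formula $\ov\Psi$ fails in every $M_N$. By compactness, there is a Henkin model $M$ of all $\ov{\varphi_n}$ and of all sentences true in every $M_N$. In $M$, the formula $\ov\Psi$ fails, $Z$ and $S$ are singletons, the $\alpha_n$ are pairwise distinct, and so are the $\beta_n$. Interpreting $\iota_i$ as $f_i$ makes $M$ a model of $\ov{T_0[\vec f]}$; the only non-trivial link equation amounts to $\varphi_0$.

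\emph{A realization.} Let $D$ be the disjoint union of $M_A$, $M_B$ and $M_C$, with $\alpha_n$ identified with $\beta_n$ for each standard $n$. Put $D_Z=D_A=D_B=D_C=D$ and $D_S=M_S$.

Let $V_A$ and $V_B$ be the inverses of the inclusions into $D$, and let $V_S$ be the identity. Let $V_Z$ be defined only at $\alpha_0$, with value $z$. Let $V_C$ be $f_3$ on $M_A$, $f_4$ on $M_B$, and the identity on $M_C$. This is well-defined because every $\varphi_n$ holds.

Define $h:D\to D$ as $f_5s$ on $M_A$, as $f_6s$ on $M_B$, and as the identity on $M_C$. This is well-defined because it maps $\alpha_n=\beta_n$ to $\alpha_{n+1}=\beta_{n+1}$.

As a coercion system, take identity links in both directions between any two of $Z,A,B,C$. Add a single edge from $S$ to $A\to A$, which sends $s$ to $h$. This graph satisfies (T2). Condition (R) holds for the four links of $T_0[\vec f]$ by construction. Moreover, $s\up(A\to A)$ and $s\up(B\to B)$ are both the function $h$, and we have $V_{A\to A}(h)=f_5s$ and $V_{B\to B}(h)=f_6s$. So (R) also holds for both bounds of $S$.

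Thus $T_0[\vec f]$ has a realization over $M$. Since it proves $\Psi$, Lem.~\ref{lem:main} shows that $\ov\Psi$ holds in $M$. This is a contradiction.\qed

\end{document}
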